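# Stochastic Complexity, Histograms and Integral Tests for the Redundancy at a Fixed Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum description length histogram encodes a sample from a fixed, non-uniform, strictly positive Lipschitz density on $[0,1]$ with redundancy of order $n^{1/3}(\log n)^{2/3}$. We determine how far any code can improve on this. Call a positive nondecreasing sequence $a_n$ unavoidable for a class of densities if, for every code, some member of the class has redundancy at least $a_n$ for all large $n$, almost surely. For Lipschitz densities bounded away from zero, $a_n$ is unavoidable if and only if $\sum a_n^3/n^2<\infty$. The boundary thus lies near $(n/\log n)^{1/3}$, below the minimax order $n^{1/3}$. For Lipschitz densities that may vanish, the criterion is $\sum a_n n^{-3/2}/\log(e+\sqrt n/a_n)<\infty$. One two-part histogram code attains both boundaries, even when the Lipschitz condition is weakened to bounded variation. As an application we find the corresponding tests for $n$ times the squared Hellinger error of a density estimator. The first test is unchanged, while the second loses its logarithm.

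**Mathematics Subject Classifications:** 62G07, 62G20, 62B10, 94A29

**Key Words and Phrases:** Histogram density estimation, Individual lower bound, Integral test, Minimum description length, Redundancy, Superefficiency

## 1. Introduction

A transmitter that knows the density $f$ of its input can describe a finely quantized sample $X^n=(X_1,\dots,X_n)$ with a code length of $-\log f^n(X^n)=-\sum_i\log f(X_i)$, apart from a term fixed by the precision. When $f$ is unknown the description is longer, and the excess is called the redundancy. The principle of minimum description length [17] suggests reducing it by describing the data through a histogram chosen to make the whole message short.

Hall and Hannan [13] and Yu and Speed [20] studied this method for subintervals of equal width, and Qian [16] for subintervals located by maximum likelihood. Qian's conditions on the density, with their original labels, are

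- (i) $0<c_1\le f\le c_2$;
- (iv) $f$ is absolutely continuous and $|\dot f|\le c_3$.

For widths of a common order, Theorem 4 of [16] gives an almost sure redundancy of order $n^{1/3}(\log n)^{2/3}$. We ask how much of this can be removed by any code at all, and what happens without condition (i).

The order $n^{1/3}$ is attainable by letting the number of subintervals grow during transmission, and it is minimax [18, 20]. This does not answer the question. The least favourable density in a minimax bound changes with $n$, whereas the theorems of [16] concern one density and all large $n$.

In Section 2 we give the exact answer for statements of the latter kind, in the form of two integral tests. Under (i) and (iv), the rate of [16] can be divided by $\log n$ at most sample sizes. For every code, however, there is a density at which division by $(\log n)^{1+\varepsilon}$ succeeds only finitely often. Without (i), the boundary moves up to about $\sqrt n/\log n$.

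The closest earlier results on a fixed unknown function are of two types. Birgé [5] and Antos, Györfi and Kohler [2] prove individual lower bounds for estimation that hold along a subsequence of sample sizes. Brown, Low and Zhao [9] show that every point of a smoothness class can be a point of superefficiency, and Barron and Hengartner [4] study the size of superefficiency sets by information theory. We know of no earlier characterization, for these classes, of the lower bounds that hold at all large sample sizes.

In Section 3 we apply the same constructions to density estimation. All proofs are in Section 4.

## 2. Data Description at a Fixed Density

Let $X_1,X_2,\dots$ be independent with density $f$ on $[0,1]$. Logarithms are natural. A *code* is a sequence $C=(C_n)$ of measurable extended-real length functions satisfying Kraft's inequality

$$\int_{[0,1]^n}e^{-C_n(x^n)}\,dx^n\le1. \tag{1}$$

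No relation between different values of $n$ is required, so both predictive and non-predictive codes are covered. The redundancy is

$$R_n(C,f)=C_n(X^n)+\log f^n(X^n).$$

We use four classes of densities:

- $\mathcal V$, the densities of bounded variation;
- $\mathcal V_+$, those in $\mathcal V$ with $\inf f>0$;
- $\mathcal L$, those with Lipschitz constant at most $8$;
- $\mathcal M_\eta$, for $0<\eta\le1$, the nondecreasing densities with Lipschitz constant at most $\eta$.

Members of $\mathcal M_\eta$ satisfy $|f-1|\le\eta/2$. Hence, when $c_1<1<c_2$ and $c_3>0$, the class defined by (i) and (iv) lies between some $\mathcal M_\eta$ and $\mathcal V_+$.

For a positive sequence $a=(a_n)$, write $a_n^*=\max_{k\le n}a_k$ and

$$S_1(a)=\sum_n\frac{(a_n^*)^3}{n^2},\qquad S_2(a)=\sum_n\frac{a_n^*}{n^{3/2}\log(e+\sqrt n/a_n^*)}. \tag{2}$$

We now construct a two-part code, whose first part describes a positive step function. Integers are written in a prefix code in which $z$ has length $O(\log(2+|z|))$ [12].

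For a dyadic interval $I\subset[0,1]$, let $\Lambda_I$ be the symmetric tent on $I$ of height $|I|^{-1/2}$. A *polygon* is a function

$$P(x)=x+\tau\sum_{I\in T}z_I\Lambda_I(x).$$

Here $T$ is a finite set of dyadic intervals closed under taking parents, $\tau$ is an integer power of $2$, and the $z_I$ are integers. We describe it by $2|T|+1$ binary digits for $T$, followed by $\log_2\tau$ and the $z_I$.

A step function *of the first kind* is specified by integers $K\ge1,b,k_0,k_1,k_2$ and two polygons $P',P''$. To obtain it, average $4^{-K}(k_0+k_1P'-k_2P'')$ over each of $16^K$ equal subintervals and take the maximum with $2^{-b}$.

A step function *of the second kind* is specified by integers $j\ge1$, $m\ge1$ and $b$, and by nonnegative integers $l_s,\ i_s-i_{s-1},\ v_s,\ v_s'$ for $1\le s\le m$, where $i_0=0$. With $h=2^{-j}$, it is

$$g(x)=2^{-b}+\sum_{s:\,l_s\ge1}h\,l_s^{3/2}\,\mathbf 1\left\{i_{s-1}+\frac{v_s}{l_s^2}\le \frac xh\le i_s+\frac{v_s'}{l_s^2}\right\}. \tag{3}$$

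One more binary digit gives the kind. Let $L(g)$ be the length in nats of the shortest description of $g$, so that $\sum_g e^{-L(g)}\le1$. Let $\bar g=g/\int g$ be the associated histogram density, and put

$$C_n^\circ(x^n)=\inf_g\{L(g)-\log\bar g^{\,n}(x^n)\}. \tag{4}$$

This code satisfies (1) and uses no knowledge of $f$. We make no claim about the cost of computing it.

**Theorem 1.** *For every $f\in\mathcal V$ there is a non-random positive sequence $r=(r_n)$ such that, almost surely, $R_n(C^\circ,f)\le r_n$ for all large $n$.*

*(a) If $f\in\mathcal V_+$, it can be chosen with $S_1(r)<\infty$.*

*(b) For any $f\in\mathcal V$, it can be chosen with $S_2(r)<\infty$.*

Mixing the $\bar g^{\,n}$ with weights proportional to $e^{-L(g)}$ gives a predictive code that is never longer than (4). Theorem 1 therefore holds for predictive coding as well.

The converse is an almost-everywhere statement, like Rissanen's parametric bound [17].

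**Theorem 2.** *Let $a$ be a positive sequence.*

*(a) If $S_1(a)<\infty$ and $0<\eta\le1$, there is a probability measure $\Pi$ on $\mathcal M_\eta$ such that, for every code $C$ and $\Pi$-almost every $f$,*

$$R_n(C,f)\ge a_n\quad\text{for all large }n,\quad\text{a.s.} \tag{5}$$

*(b) If $S_2(a)<\infty$, there is a probability measure on $\mathcal L$ with the same property.*

Since $\Pi$ does not depend on the code, one density satisfies (5) simultaneously for any given countable family of codes.

Call $a$ *unavoidable* for a class $\mathcal F$ if every code satisfies (5) at some $f\in\mathcal F$. The series (2) are monotone in $a$, and changing finitely many terms of $a$ does not affect their convergence. Thus $S_i(a)=\infty$ and $S_i(r)<\infty$ force $r_n<a_n$ infinitely often. Theorems 1 and 2 now give the tests.

**Corollary 1.** *(a) If $\mathcal M_\eta\subset\mathcal F\subset\mathcal V_+$ for some $\eta$, then $a$ is unavoidable for $\mathcal F$ if and only if $S_1(a)<\infty$.*

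*(b) If $\mathcal L\subset\mathcal F\subset\mathcal V$, then $a$ is unavoidable for $\mathcal F$ if and only if $S_2(a)<\infty$.*

For example, under (i) and (iv) the sequence

$$(n/\log n)^{1/3}(\log\log n)^{-p}$$

is unavoidable exactly when $p>1/3$. For Lipschitz densities without (i), the sequence

$$\sqrt n\,(\log n)^{-1}(\log\log\log n)^{-p}$$

is unavoidable exactly when $p>1$. In particular, no code retains the rate of [16] once (i) is dropped.

Theorem 1(a) also gives bounds at every or nearly every sample size. First, $r_n=o(n^{1/3})$, because $(r_n^*)^3/n\le\sum_{k\ge n}(r_k^*)^3/k^2$. Second, Kronecker's lemma gives

$$\frac1{\log N}\sum_{n\le N}\frac1n\cdot\frac{r_n^3\log n}{n}\to0,$$

so $r_n=o((n/\log n)^{1/3})$ along a set of sample sizes of logarithmic density one.

The bound $o(n^{1/3})$ cannot be sharpened over all sample sizes. Given positive $\gamma_n\to0$, take $a_n=\gamma_nn^{1/3}$ on a subsequence along which $\sum\gamma_n^3<\infty$, and $a_n=1$ elsewhere. Then $S_1(a)<\infty$. Subsequence bounds of the type in [2, 5] are thus a special case of the test.

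## 3. Density Estimation at a Fixed Density

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. An *estimator* is a sequence of densities $\hat f_n$ depending measurably on $X^n$. Under (i) and (iv), the minimax order of $H^2$ is $n^{-2/3}$. Bayesian histograms with variable widths attain it up to a logarithmic factor [19].

At a fixed density we need one more series,

$$S_3(a)=\sum_n\frac{a_n^*}{n^{3/2}}.$$

**Theorem 3.** *There is a histogram estimator with the following property. For every $f\in\mathcal V$ there is a non-random positive sequence $r$ such that, almost surely, $nH^2(f,\hat f_n)\le r_n$ for all large $n$.*

*(a) If $f\in\mathcal V_+$, it can be chosen with $S_1(r)<\infty$.*

*(b) For any $f\in\mathcal V$, it can be chosen with $S_3(r)<\infty$.*

**Theorem 4.** *Let $a$ be a positive sequence.*

*(a) If $S_1(a)<\infty$ and $0<\eta\le1$, there is a probability measure $\Pi$ on $\mathcal M_\eta$ such that, for every estimator and $\Pi$-almost every $f$, almost surely $nH^2(f,\hat f_n)\ge a_n$ for all large $n$.*

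*(b) If $S_3(a)<\infty$, there is a probability measure on $\mathcal L$ with the same property.*

Corollary 1 therefore holds with $nH^2$ in place of the redundancy and $S_3$ in place of $S_2$. Under (i), coding and estimation have the same unavoidable sequences. Without (i) they differ: on $\mathcal L$, the sequence $\sqrt n/(\log n\,\log\log n)$ is unavoidable for coding but not for estimation.

The proofs trace this difference to the break points. An estimator can locate them relative to the observations, as is done in [16]. A code must also tell the receiver where they are, and this produces the logarithm in $S_2$.

## 4. Proofs of the Theorems

Write $\|\cdot\|$ for the norm of $L^2[0,1]$. In the upper bounds, the constant $c$ and the constants in $O(\cdot)$ may depend on $f$, but not on $n$, $j$ or $K$.

Put $\varphi(x)=x/\log(e+1/x)$ and $\chi(x)=x\log(e+1/x)$. Both functions increase, and

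$$\varphi(tx)\le t^2\varphi(x)\ \ (t\ge1),\qquad \chi(\varphi(x))\ge x,\qquad \varphi(\chi(x))\sim x\ \ (x\to0). \tag{6}$$

Grouping the terms between successive powers of $4$ gives

$$S_2(a)<\infty\iff\sum_j\varphi(2^{-j}a^*_{4^j})<\infty,\qquad S_3(a)<\infty\iff\sum_j2^{-j}a^*_{4^j}<\infty. \tag{7}$$

For $g>0$ and $0<\lambda\le1$, define

$$D_\lambda(f,g)=\int\left\{f\,\frac{(f/g)^\lambda-1}{\lambda}-f+g\right\}.$$

The integrand lies between $0$ and $(f-g)^2/g$. Also,

$$D_\lambda(f,g)\le D_\lambda(f,g_0)+\int(g-g_0)\qquad\text{if }g\ge g_0>0. \tag{8}$$

The first lemma is a form of the resolvability bound of Barron and Cover [3].

**Lemma 1.** *Let $g_n$ be non-random step functions of the first or second kind, and let $0<\lambda_n\le1$. Almost surely, for all large $n$,*

$$R_n(C^\circ,f)\le L(g_n)+nD_{\lambda_n}(f,g_n)+2\lambda_n^{-1}\log n.$$

*Proof.* Drop the subscripts on $g_n$ and $\lambda_n$. Markov's inequality for $\prod_i(f/g)^\lambda(X_i)$ shows that, with probability at least $1-n^{-2}$,

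$$\log\frac{f^n(X^n)}{\bar g^{\,n}(X^n)}\le\frac n\lambda\log\int f(f/g)^\lambda+n\log\int g+\frac2\lambda\log n.$$

Apply $\log x\le x-1$ to both integrals, and then the Borel–Cantelli lemma. ◁

The next lemma uses the adaptive partitions of Birman and Solomyak [8] and tree encoding as in [10]. The gain over the minimax order comes from (9), which is analogous to the square-sum estimates of Dorronsoro [11] and Jones [15].

**Lemma 2.** *Let $F$ be nondecreasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. There are a square summable sequence $\delta_K\ge2^{-K/2}$ and polygons $P_K$, $K\ge1$, such that $P_K$ has description length $O(2^K)$ and $\|F-P_K\|=O(2^{-K}\delta_K)$.*

*Proof.* For a dyadic interval $I=[x,y]$ with left and right halves $I',I''$, put

$$\mu_I=F(y)-F(x),\qquad w_I=|I|^{1/3}\mu_I^{2/3},\qquad \beta_I=\frac{\mu_{I'}-\mu_{I''}}{\mu_I},$$

with $\beta_I=0$ if $\mu_I=0$. By the binomial series,

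$$w_{I'}+w_{I''}=w_I\,\frac{(1+\beta_I)^{2/3}+(1-\beta_I)^{2/3}}2\le w_I\left(1-\frac{\beta_I^2}9\right).$$

Summing over successive depths and using $w_{[0,1]}=1$, we get

$$\sum_Iw_I\beta_I^2\le9. \tag{9}$$

Let $T_k=\{I:w_I>2^{-k}\}$, so that $T_0$ is empty, and let $B_k=T_k\setminus T_{k-1}$. A member of $T_k$ of length $2^{-d}$ has $\mu_I>2^{(d-3k)/2}$. Hence

$$|T_k|\le\sum_{d\ge0}\min\{2^d,2^{(3k-d)/2}\}\le5\cdot2^k.$$

Passing to a half multiplies $w_I$ by at most $2^{-1/3}$. So $T_k$ is closed under taking parents, and almost every point lies in at most three members of $B_k$. Since $\|\Lambda_I\|^2=1/3$, all real coefficients $y_I$ satisfy

$$\Big\|\sum_{I\in B_k}y_I\Lambda_I\Big\|^2\le\sum_{I\in B_k}y_I^2. \tag{10}$$

Put $c_I=w_I^{3/2}\beta_I/2$. The function $F_K=x+\sum_{I\in T_K}c_I\Lambda_I$ interpolates $F$ linearly on the partition obtained by bisecting every member of $T_K$. Each of the $|T_K|+1$ cells $J$ of this partition contributes at most $|J|\mu_J^2\le8^{-K}$ to $\|F-F_K\|^2$. Thus $F_K\to F$ in $L^2$.

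Define $\theta_k\ge0$ by $\theta_k^2=4^k\sum_{B_k}c_I^2$. As $w_I\le2^{1-k}$ on $B_k$, (9) gives $\sum\theta_k^2\le9$. By Young's inequality,

$$\delta_K=2^{-K/2}+\sum_k2^{-|k-K|/2}\theta_k$$

is square summable. By (10),

$$\|F-F_K\|\le\sum_{k>K}2^{-k}\theta_k\le2^{-K}\delta_K.$$

Choose a power of two $\tau$ with $\tau\le2^{-3K/2}\delta_K<2\tau$. Round each $c_I$, $I\in T_K$, towards zero to an integer multiple $\tau z_I$, and call the resulting polygon $P_K$. Again by (10),

$$\|F_K-P_K\|\le\tau\sum_{k\le K}(5\cdot2^k)^{1/2}=O(2^{-K}\delta_K).$$

For $k\le K$ we have $\theta_k^2\le2^{K-k}\delta_K^2$, and so $\sum_{B_k}z_I^2\le4\cdot2^k16^{K-k}$. Pad this list of integers with zeros to length $5\cdot2^k$. Its mean absolute value is then at most $4^{K-k}$. By concavity,

$$\sum_{I\in T_K}\log(2+|z_I|)\le\sum_{k\le K}5\cdot2^k\log(2+4^{K-k})=O(2^K).$$

The tree costs $O(2^K)$ as well, and $|\log\tau|=O(K)$. ◁

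For a density that may vanish, we quantize its values rather than its argument.

**Lemma 3.** *For $f\in\mathcal V$ there is a summable sequence $u_j\ge2^{-j/2}$ with the following property. For each $j\ge1$, with $h=2^{-j}$, there are a partition $0=q_0<\dots<q_m=1$ and a function $l(x)$, equal to an integer $l_s\ge0$ on $(q_{s-1},q_s)$, such that*

$$hl^{3/2}\le f\le h(l+2)^{3/2}\ \text{ a.e.},\qquad \sum_{s=1}^m\log(e+l_s)\le\frac{u_j}h,\qquad \int\frac f{(1+l)^2}\le hu_j. \tag{11}$$

*Consequently $m\le u_j/h$, and $G=hl^{3/2}$ satisfies*

$$\int_{l\ge1}\frac{(f-G)^2}G+\int_{l=0}f=O(hu_j). \tag{12}$$

*Proof.* We use the one-dimensional coarea formula [1, Chapter 3]. It says that for almost every $z>0$ the set $\{f>z\}$ is, up to a null set, a union of finitely many intervals, and that their least number $N(z)$ has $\int_0^\infty N(z)\,dz<\infty$.

For $k\ge1$ put $y_k=hk^{3/2}$, and note that $y_{k+1}-y_k\ge h\sqrt{k+1}$. Choose $z_k\in(y_k,y_{k+1})$ at which $N$ does not exceed its average over that interval. Then

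$$\sum_kk^{1/4}N(z_k)\le\frac1h\sum_k(k+1)^{-1/4}\int_{y_k}^{y_{k+1}}N\le\frac1h\int_h^\infty N(z)(h/z)^{1/6}\,dz. \tag{13}$$

The function $l(x)=\#\{k:f(x)>z_k\}$ agrees almost everywhere with a step function and satisfies the first relation in (11). Take its maximal intervals of constancy as the partition.

For $s\ge2$, the point $q_{s-1}$ is an end point of one of the intervals making up $\{f>z_k\}$, where $k=\max(l_{s-1},l_s)$. Since $f$ is bounded, $\log(e+l_1)=O(j)$. Therefore

$$\sum_s\log(e+l_s)\le O(j)+2\sum_kN(z_k)\log(e+k).$$

Moreover, $l+2\ge(f/h)^{2/3}$ implies

$$f(1+l)^{-2}\le4h\min\{f/h,(h/f)^{1/3}\}.$$

In view of (13), the other two relations in (11) hold with

$$u_j=c\left[2^{-j/2}+\int_0^1\min\{f/h,(h/f)^{1/3}\}\,dx+\int_h^\infty N(z)(h/z)^{1/6}\,dz\right]$$

for a sufficiently large $c\ge1$. Summing over $j$ under either integral produces geometric series with uniformly bounded sums. Hence $\sum u_j<\infty$.

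Finally, where $l\ge1$ we have $0\le f-G=O(G/(1+l))$. Thus (12) follows from the last relation in (11). ◁

*Proof of Theorem 1.* (a) Write $f=\alpha_0+\alpha_1F^{(1)}-\alpha_2F^{(2)}$, with $F^{(1)},F^{(2)}$ as in Lemma 2. Let $\delta_K$ be the sum of the two sequences supplied by that lemma. Form a step function $g_K$ of the first kind from the two polygons, with $k_i$ the nearest integer to $4^K\alpha_i$ and with a fixed $b$ such that $2^{-b}\le\inf f$.

Averaging over $16^K$ cells is a contraction of $L^2$, and it moves $f$ by at most $4^{-K}$ times the variation of $f$. Taking the maximum with $2^{-b}$ does not increase the distance to $f$. Hence

$$L(g_K)=O(2^K),\qquad D_1(f,g_K)\le2^b\|f-g_K\|^2=O(4^{-K}\delta_K^2). \tag{14}$$

Let $K(n)$ be the least $K\ge1$ with $n\le8^K/\delta_K^2$. Lemma 1, applied to $g_{K(n)}$ with $\lambda_n=1$, gives the nondecreasing bound $r_n=c\,2^{K(n)}+2\log n$. Since $\sum_{n>x}n^{-2}\le2/x$,

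$$\sum_n\frac{8^{K(n)}}{n^2}\le16+\sum_{K\ge2}8^K\,\frac{2\delta_{K-1}^2}{8^{K-1}}<\infty. \tag{15}$$

Thus $S_1(r)<\infty$.

(b) Fix $j$ and use Lemma 3. In (3), take $hu_j\le2^{-b}<2hu_j$ and $i_s=\lfloor q_s/h\rfloor$. When $l_s\ge1$, choose $0\le v_s,v_s'\le l_s^2$ so that the $s$-th interval in (3) contains $(q_{s-1},q_s)$ and exceeds it in length by at most $2h/l_s^2$. When $l_s=0$, put $v_s=v_s'=0$.

By concavity,

$$\sum_s\log(2+i_s-i_{s-1})\le m\log\left(2+\frac1{hm}\right)\le\frac{\chi(u_j)}h.$$

By (11), all the other integers together cost $O(u_j/h)$. Thus $L(g)=O(\chi(u_j)/h)$.

Let $g_0=G$ on $\{l\ge1\}$ and $g_0=2^{-b}$ on $\{l=0\}$. Then $g\ge g_0$ and

$$\int(g-g_0)\le2^{-b}+2h^2m\le4hu_j.$$

Take $\lambda=1/j$. On $\{l=0\}$ we have $f/g_0\le y$, where $y=e+3/u_j\le6\cdot2^{j/2}$. On that set, therefore,

$$\frac{(f/g_0)^\lambda-1}\lambda\le y^\lambda\log y=O(\log(e+1/u_j)).$$

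Together with (8) and (12), this gives $D_{1/j}(f,g)=O(h\chi(u_j))$.

For $n\le4^j$, the bound in Lemma 1 is consequently $O(2^j\chi(u_j))$. The term $2j\log n$ is absorbed because $2^ju_j\ge2^{j/2}$. We may thus take

$$r_n=c\min\{2^j\chi(u_j):j\ge1,\ 4^j\ge n\}.$$

This sequence is nondecreasing, and $2^{-j}r_{4^j}\le c\chi(u_j)$. By (6) and (7), $S_2(r)<\infty$. ◁

We turn to the lower bounds. From here to the end of the proof of Theorem 2, and in the proof of Theorem 4, $f$ is random and $P$ is the joint law of $f$ and the sample. By Fubini's theorem, it suffices to prove the assertions $P$-almost surely.

**Lemma 4.** *Let $S_1(a)<\infty$ and $0<\eta\le1$. There are positive numbers $n_j$ with $16\le n_{j+1}/n_j\le256$, an index $j_0$, and random densities $f$ and $f_j$ in $\mathcal M_\eta$, such that for $j\ge j_0$*

$$4^j\ge2^{26}(a_n+n^{1/4})\quad\text{whenever }n<n_{j+1}, \tag{16}$$

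$$\sup|f-f_j|^2\le\frac{4^j}{4n_j}, \tag{17}$$

*and, for every $g\in L^2$,*

$$P\left(\|f-g\|^2<\frac{4^j}{2560\,n_j}\ \Big|\ f_j\right)\le\exp(-4^j/16). \tag{18}$$

*Proof.* Put $b_n=2^{26}(a_n^*+n^{1/4})$. For $j\ge1$, let $k_j$ be the least $n$ with $b_n>4^{j-1}$. Then

$$\sum_j\frac{64^j}{k_j}\le\sum_n\frac1{n^2}\sum_{j:\,4^{j-1}<b_n}64^j=O\left(\sum_n\frac{b_n^3}{n^2}\right)<\infty.$$

Hence $\varepsilon_j=\sum_i2^{-|i-j|}(64^i/k_i)^{1/2}$ is square summable, and $1/2\le\varepsilon_{j+1}/\varepsilon_j\le2$. Set $n_j=64^j/\varepsilon_j^2$. The bounds on $n_{j+1}/n_j$ follow, and $n_{j+1}\le k_{j+1}$ gives (16).

Let $\psi$ be the continuous function with $\psi(0)=0$ and slopes $1,-1,-1,1$ on the four quarters of $[0,1]$, extended by zero outside. For an interval $I$ with left end point $x_I$, put $\psi_I(x)=|I|\psi((x-x_I)/|I|)$. Then $\int\psi_I=0$ and $\sup|\psi_I|=|I|/4$.

Choose $j_0\ge1$ with $\sum_{j\ge j_0}\varepsilon_j^2\le\eta^2/32$, and start from $f_{j_0}(x)=1+\frac\eta2(x-\frac12)$. At stage $j$, the function $f_j$ is affine on each of $4^j$ equal cells. Call a cell *active* if $|\dot f_j-\eta/2|\le\eta/4$ on it. With independent fair signs $\sigma_I$, put

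$$f_{j+1}=f_j+\varepsilon_j\sum_{I\text{ active}}\sigma_I\psi_I.$$

Since $\varepsilon_j<\eta/4$, all slopes stay in $[0,\eta]$. So the $f_j$ and their uniform limit $f$ belong to $\mathcal M_\eta$. Also,

$$\sup|f-f_j|\le\sum_{i\ge j}\varepsilon_i4^{-i-1}\le\varepsilon_j4^{-j}/2,$$

which is (17).

For every choice of signs, the increments $\dot f_{i+1}-\dot f_i$ are orthogonal in $L^2$. Thus $\|\dot f_j-\eta/2\|^2\le\eta^2/32$. By Chebyshev's inequality, at least half of the cells at each stage are active.

For a stage-$j$ cell $I$, let $\omega_I$ take the values $-1,3,-3,1$ on its quarters and vanish elsewhere. This function is orthogonal to functions affine on $I$ and to all later perturbations. Furthermore, $\int\psi_I\omega_I=|I|^2/8$ and $\|\omega_I\|^2=5|I|$. For active $I$, it follows that $\int f\omega_I=\sigma_I\varepsilon_j|I|^2/8$. The Cauchy–Schwarz inequality then gives

$$\sigma_I\int g\,\omega_I\le0\quad\Longrightarrow\quad\int_I(f-g)^2\ge\frac{\varepsilon_j^2|I|^3}{320}=\frac1{320\,n_j}.$$

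Given $f_j$, the events on the left are independent, each of probability at least $1/2$. Apply Hoeffding's inequality to $4^j/2$ active cells. Except with probability at most $\exp(-4^j/16)$, at least $4^j/8$ of these events occur. This proves (18). ◁

The second construction starts from any positive summable sequence $u_j$. Replacing it by the larger summable sequence $2^{-j/2}+\sum_i2^{-|i-j|/2}u_i$, we may assume

$$u_j\ge2^{-j/2},\qquad u_{j+1}\le\sqrt2\,u_j.$$

Put $M_j=\lceil2^ju_j\rceil\le2^{j+1}u_j$, and choose $j_0\ge2$ with $\sum_{j\ge j_0}M_j2^{-j}\le1/4$.

At stage $j\ge j_0$, call a half-open dyadic cell of length $2^{-j}$ in $[0,1/2)$ *free* if it lies in no cell chosen earlier. There are at least $2^j/4$ free cells; let $U_j$ be their union. Choose $M_j$ of them uniformly at random. In each chosen cell, select one half by a fair coin and erect on it a tent with slopes $\pm1$. Each such tent has area $p_j=4^{-j}/16$.

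The total area $\theta=\sum_{j\ge j_0}M_jp_j$ is non-random and less than one. Let $f$ be the sum of all the tents and $8(1-\theta)(x-\frac12)_+$. Then $f\in\mathcal L$.

**Lemma 5.** *Let $j\ge j_0$ and $4^{j-1}<n\le4^j$. Let $E_n$ be the event that*

- *at most $M_j$ observations fall in $U_j$, and*
- *between $M_j/256$ and $M_j/2$ of the cells chosen at stage $j$ contain an observation.*

*Then $P(E_n^c)\le3\exp(-M_j/1024)$. As $M_j\ge n^{1/4}$, these probabilities are summable over $n$.*

*Proof.* Condition on $f$. The number of observations in $U_j$ is binomial, with mean

$$n\sum_{i\ge j}M_ip_i\le\frac{2^ju_j}8\sum_{k\ge0}2^{-k/2}\le\frac{M_j}2.$$

The number in the chosen stage-$j$ cells is binomial with mean at most $M_j/16$.

While fewer than $M_j/2$ chosen cells are occupied, each observation occupies a new one with probability at least $M_jp_j/2$. The number occupied therefore dominates the minimum of $M_j/2$ and a binomial variable of mean at least $M_j/128$.

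Chernoff's bounds for these three variables give failure probabilities at most $e^{-M_j/6}$, $e^{-M_j/12}$ and $e^{-M_j/1024}$. ◁

*Proof of Theorem 2.* (a) Let $\Pi$ be the law of $f$ in Lemma 4, and let $\tilde f$ be an independent copy of $f$. We pass to Hellinger affinities, in the manner of Haussler and Opper [14]. Markov's inequality, the Cauchy–Schwarz inequality and (1) give

$$P(R_n\le a_n)\le e^{a_n/2}\int e^{-C_n/2}\,E\sqrt{f^n}\le e^{a_n/2}\left[E\left(\int\sqrt{f\tilde f}\right)^n\right]^{1/2}.$$

Both densities are at most $3/2$, so $\int\sqrt{f\tilde f}\le1-\|f-\tilde f\|^2/12$.

For large $n$, choose $j$ with $n_j\le n<n_{j+1}$ and apply (18) conditionally on $\tilde f$. The expectation in square brackets is at most

$$\exp(-4^j/16)+\exp(-4^j/30720).$$

By (16), $P(R_n\le a_n)\le2\exp(-n^{1/4})$. The Borel–Cantelli lemma yields (5).

(b) Use the second construction with $u_j\ge\varphi(600\cdot2^{-j}a^*_{4^j})$, which is possible by (6) and (7). For $4^{j-1}<n\le4^j$, (6) gives $a_n\le2^j\chi(u_j)/600$.

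Fix a point $x^n$ and the stages before $j$. If more than $M_j$ coordinates of $x^n$ lie in $U_j$, then $(f,x^n)\notin E_n$. Otherwise $x^n$ occupies at most $M_j$ free cells. Any $k$ specified free cells are all chosen with probability at most $(8u_j)^k$. Since $u_j\to0$, it follows that for all large $j$, uniformly in $x^n$,

$$\Pi\{f:(f,x^n)\in E_n\}\le2^{M_j}(8u_j)^{M_j/256}\le\exp\{-2^j\chi(u_j)/300\}.$$

On $\{R_n\le a_n\}$ we have $f^n\le e^{a_n-C_n}$. Therefore

$$P(R_n\le a_n,\ E_n)\le e^{a_n}\int e^{-C_n(x^n)}\,\Pi\{f:(f,x^n)\in E_n\}\,dx^n\le\exp\{-2^j\chi(u_j)/600\}.$$

The last bound is at most $\exp(-n^{1/4}/600)$. Lemma 5 and the Borel–Cantelli lemma complete the proof. ◁

For Theorem 3 we need to select among countably many densities. The following rule is a version of Birgé's selection by robust tests [6, 7].

**Lemma 6.** *Let $\mathcal P$ be a countable family of densities with $\sum_{p\in\mathcal P}e^{-L(p)}\le1$. There is a rule $\hat p$, based on $n$ observations, such that for every density $f$ and every $p_0\in\mathcal P$, with probability at least $1-n^{-2}$,*

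$$nH^2(f,\hat p)\le26\{L(p_0)+nH^2(f,p_0)+1+\log n\}.$$

*Proof.* For $p,p'\in\mathcal P$, let

$$\rho=\frac{\sqrt p+2\sqrt{p'}}{2\sqrt p+\sqrt{p'}},$$

with $0/0=1$. Say that $p$ *beats* $p'$ if $\prod_i\rho(X_i)<1$. Exchanging $p$ and $p'$ inverts $\rho$, so two densities cannot beat each other.

Put $\Delta=\sqrt{p'}-\sqrt p$, $\xi=\sqrt f-\sqrt p$ and $v=\sqrt p+\Delta/3$. Then $v(\rho-1)=\Delta/3$, $\rho-1\le1$ and $\int\Delta\sqrt p=-\|\Delta\|^2/2$. Writing $f=(\sqrt f-v)^2+v(2\sqrt f-v)$, we obtain

$$\int f(\rho-1)\le\|\xi-\Delta/3\|^2+\frac13\int(\sqrt p+2\xi-\Delta/3)\Delta=\|\xi\|^2-\frac{\|\Delta\|^2}6.$$

By Markov's inequality, $p$ fails to beat $p'$ with probability at most $\exp\{nH^2(f,p)-nH^2(p,p')/6\}$.

Let $t(p)$ be the least integer $t\ge L(p)$ such that $p$ beats every $p'$ with

$$nH^2(p,p')>6\{t+L(p')+2\log n\},$$

and put $t(p)=\infty$ if there is none. Let $\hat p$ be the first minimizer of $t(p)$ in a fixed enumeration.

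Put $t_0=\lceil L(p_0)+nH^2(f,p_0)\rceil$. A union bound over $p'$ shows that $t(p_0)\le t_0$ with probability at least $1-n^{-2}$. On that event, $L(\hat p)\le t(\hat p)\le t_0$. Hence $nH^2(p_0,\hat p)\le12(t_0+\log n)$, since otherwise $p_0$ and $\hat p$ would beat each other. The triangle inequality gives the result. ◁

*Proof of Theorem 3.* Use the first $n'=\lfloor n/2\rfloor$ observations as a pilot sample. A step function *of the third kind* is specified by integers $j,m\ge1$ and pairs of nonnegative integers $(l_s,d_s)$, $1\le s\le m$, with $\sum d_s=n'$. Cut the ordered pilot sample into consecutive groups of sizes $d_1,\dots,d_m$. The function equals $2^{-j}l_s^{3/2}$ on the convex hull of the $s$-th group, and zero elsewhere.

Encode functions of the first and third kinds as in Section 2, discard those with integral zero, and normalize the rest. Conditionally on the pilot sample, apply Lemma 6 to the remaining observations. This defines $\hat f_n$.

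Normalization is harmless: $H(g,\bar g)=\big|1-\|\sqrt g\|\big|\le H(f,g)$, so $H(f,\bar g)\le2H(f,g)$.

(a) We have $H^2(f,g_K)\le D_1(f,g_K)$. By (14), Lemma 6 and the Borel–Cantelli lemma, we may take $r_n=c(2^{K(n)}+\log n)$. Then $S_1(r)<\infty$ by (15).

(b) Let $4^{j-1}<n\le4^j$ and use Lemma 3. Take $d_s$ to be the number of pilot observations in $(q_{s-1},q_s)$, and let $g$ be the resulting function of the third kind.

We first bound $L(g)$. Since $\log(2+d)\le\log\{2(1+l)^2\}+d(1+l)^{-2}$, (11) gives

$$L(g)=O(u_j/h+W),\qquad W=\sum_{i\le n'}(1+l(X_i))^{-2}.$$

The summands of $W$ lie in $[0,1]$, so (11) also gives $Ee^W\le\exp(2n'hu_j)$. With probability at least $1-n^{-2}$, therefore, $W\le2n'hu_j+2\log n$ and $L(g)=O(u_j/h)$.

Next we bound $H(f,g)$. Let $Z_s$ be the $f$-mass between $q_{s-1}$ and the smallest pilot observation in $(q_{s-1},q_s)$, or the whole mass of this interval if it contains none. Define $Z_s'$ in the same way from the right end. Since $g(x)\in\{0,G(x)\}$ and $G\le f$,

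$$H^2(G,g)=\int(G-g)\le\sum_s(Z_s+Z_s').$$

The intervals are disjoint. So for any index set $B$ and any $z_s\ge0$,

$$P(Z_s>z_s\text{ for all }s\in B)\le\exp\Big(-n'\sum_{s\in B}z_s\Big).$$

Insert the identity $e^{tZ}=1+\int_0^\infty te^{tz}\mathbf 1\{Z>z\}\,dz$, with $t=n'/2$, and expand the product over $s$. This gives $E\exp(\frac{n'}2\sum_sZ_s)\le2^m$, and the same bound holds for the $Z_s'$. With probability at least $1-2n^{-2}$, it follows that

$$H^2(G,g)=O\left(\frac{m+\log n}n\right)=O(hu_j).$$

By (12), $H^2(f,G)=O(hu_j)$ as well. In particular, $\int g>0$ on this event when $n$ is large.

Lemma 6 and the Borel–Cantelli lemma now allow $r_n=c\,2^ju_j$ for $4^{j-1}<n\le4^j$. Finally,

$$\sum_j2^{-j}\max_{i\le j}2^iu_i\le2\sum_iu_i<\infty,$$

so $S_3(r)<\infty$ by (7). ◁

*Proof of Theorem 4.* (a) Use Lemma 4. For large $n$, choose $j$ with $n_j\le n<n_{j+1}$ and put $J=j+2$. Then $16n<n_J\le2^{16}n$.

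Let $g=\min(\hat f_n,3/2)$, so that $\|f-g\|^2\le6H^2(f,\hat f_n)$. Consider the event

$$B=\left\{\|f-g\|^2<\frac{4^J}{2560\,n_J}\right\}.$$

Let $P_0$ be the joint law under which $f$ is constructed as before but the sample is drawn from $f_J$. Under $P_0$, $f$ and $g$ are conditionally independent given $f_J$. Thus (18) gives $P_0(B)\le\exp(-4^J/16)$. By (17) and $f_J\ge1/2$,

$$E_0\left(\frac{dP}{dP_0}\right)^2=E\left(1+\int\frac{(f-f_J)^2}{f_J}\right)^n\le\exp\left(\frac{n4^J}{2n_J}\right)\le\exp(4^J/32).$$

The Cauchy–Schwarz inequality gives $P(B)\le\exp(-4^J/64)$, which is summable over $n$ by (16). Outside $B$, (16) also gives

$$nH^2(f,\hat f_n)\ge\frac{16\cdot4^j}{6\cdot2560\cdot2^{16}}\ge a_n.$$

(b) Use the second construction with $u_j\ge1024\cdot2^{-j}a^*_{4^j}$, which is possible by (7). Let $4^{j-1}<n\le4^j$. Condition on the sample, on all chosen cells, and on all coins except those of the unoccupied cells chosen at stage $j$. The likelihood does not depend on these remaining coins, so they are still independent and fair. On $E_n$ there are at least $M_j/2$ of them.

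On each such cell, the two possible tents are at squared Hellinger distance $2p_j$ from each other. At least one of them is therefore at squared distance at least $p_j/2$ from the restriction of $\hat f_n$ to the cell. By Hoeffding's inequality, except with conditional probability at most $e^{-M_j/16}$, at least $M_j/8$ cells each contribute $p_j/2$ or more to $H^2(f,\hat f_n)$. In that case

$$nH^2(f,\hat f_n)\ge\frac{nM_jp_j}{16}\ge\frac{M_j}{1024}\ge a_n.$$

Lemma 5 and the Borel–Cantelli lemma complete the proof. ◁

## References

[1] Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

[2] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* 83, 91–100.

[3] Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. Information Theory* 37, 1034–1054.

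[4] Barron, A. and Hengartner, N. (1998). Information theory and superefficiency. *Ann. Statist.* 26, 1800–1825.

[5] Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71, 271–291.

[6] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

[7] Birgé, L. (2013). Robust tests for model selection. *IMS Collections* 9, 47–64.

[8] Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 331–355.

[9] Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25, 2607–2625.

[10] Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* 11, 192–226.

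[11] Dorronsoro, J.R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 21–31.

[12] Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Trans. Information Theory* 21, 194–203.

[13] Hall, P. and Hannan, E.J. (1988). On stochastic complexity and nonparametric density estimation. *Biometrika* 75, 705–714.

[14] Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 2451–2492.

[15] Jones, P.W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1–15.

[16] Qian, G. (2010). Stochastic complexity, histograms and hypothesis testing of homogeneity. *Eur. J. Pure Appl. Math.* 3, 51–80.

[17] Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* 14, 1080–1100.

[18] Rissanen, J., Speed, T.P. and Yu, B. (1992). Density estimation by stochastic complexity. *IEEE Trans. Information Theory* 38, 315–323.

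[19] Simensen, O.H., Christensen, D. and Hjort, N.L. (2025). Random irregular histograms. arXiv:2505.22034.

[20] Yu, B. and Speed, T.P. (1992). Data compression and histograms. *Probab. Theory Related Fields* 92, 195–229.
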